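\documentclass[nofootinbib,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\negl}{\mathrm{negl}}

\begin{document}

\title{Optimal learning curves for projective simulation with generalization\\ in the neverending-color scenario}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Projective simulation generalizes by means of wildcard clips. In the neverending-color scenario its long-run reward improves as irrelevant categories are added. We determine how fast this reward can be approached when the number $K$ of categories is large. We keep the original network, including its dynamic creation of clips, and assume that the categories other than color are independent and uniform over a fixed number $n$ of values. For agents that use one random walk and train polynomially many clips per step, the optimal learning curve on the scale $(\log t)/K$ is an explicit function with infinitely many jumps. The advantage over guessing doubles at each jump, and the original agent with infinite reward attains the curve. With linear hopping probabilities and a fixed finite reward, settling near the long-run value takes at least $(8n)^{K/2-o(K)}$ steps, and a variant of the update rule attains this bound. Finally, we allow $V$ walks per decision. The optimal learning time on this network is then $2^{\Theta(K\log V/V^{\kappa})}$, for $V$ above a constant and $V^\kappa\le K/\log^7K$. Here $\kappa=1/2$ for majority voting, $\kappa=1$ for arbitrary classical processing of the walks' outcomes, and $\kappa=2$ for quantum reflection.
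\end{abstract}

\maketitle

\section*{Introduction}

A traveller who learns to follow the exit signs of an unfamiliar station has to discover that only the arrow matters. The typeface, the frame and the advertisement next to the sign can all be ignored. If the signs came with twice as many such details, we would expect the traveller to need a few more examples, but not many more. A mechanism for generalization should therefore be judged by (a) the performance it eventually reaches, (b) the experience it needs to get there, and (c) the extent to which longer deliberation can replace experience.

Projective simulation (PS)~\cite{BC} is a model of learning in which each decision is a random walk on a network of memory units, called clips. Melnikov, Makmal, Dunjko and Briegel~\cite{MMDB} enabled PS to generalize by adding wildcard clips, which retain only some categories of a percept. They analyzed the neverending-color scenario, where the agent must follow one of $n$ arrows and never sees the same percept twice. On question (a), they derived an asymptotic success probability that increases with the number $K$ of categories and tends to $(1+1/n)/2$. On (b), they obtained a learning curve for $K=2$ under three assumptions: all wildcard clips exist from the start, certain edges are never rewarded, and the reward is infinite. For larger $K$ they noted that the exponential number of clips affects the learning time, but gave no estimate. On (c), they proposed majority voting over repeated walks and pointed to quantum walks as a further resource.

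Later work proved convergence for a two-layered variant of PS~\cite{Boy} and developed other architectures for structured environments~\cite{Ried,LKB}. Quantum PS agents are known to deliberate quadratically faster than their classical counterparts~\cite{Pap,DFB}. We know of no published bound on the learning time of the wildcard network as a function of $K$. Outside PS, the closest results are the exponential mistake bounds for a perceptron that uses exponentially many conjunctions as features~\cite{KRS} and the staircase learning curves of high-dimensional kernel regression~\cite{GMMM}. Wildcard clips are also essentially the closed patterns of data mining, whose number and typical size in random data have been studied for polynomially many samples~\cite{LRS,Bod}. We need superpolynomially many samples, and the law of a walk on these patterns.

In this work we answer (b) and (c) for large $K$, with independent and uniform $n$-valued categories. The walk discards about half of the remaining categories at every hop, and experience begins to guide it only when it reaches a clip general enough to have been trained. By then the arrow has usually been discarded. Performance jumps whenever training reaches one hop further back. Theorem~\ref{th:curve} turns this picture into a bound for every rule that trains polynomially many clips per step. The agent of Ref.~\cite{MMDB} attains the bound under the assumption of infinite reward alone. For linear hopping probabilities and finite rewards we prove a stronger bound, which gives a learning time of at least $4^{K-o(K)}$ for binary categories. We attain this second bound only with a modified update rule.

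Theorem~\ref{th:tradeoff} determines, up to a constant factor in the exponent, the shortest learning time on the same network when each decision may use several walks. In particular, with slightly fewer than $\sqrt K$ walks per decision, a suitable quantum agent learns in quasi-polynomially many steps, while classical agents need at least $2^{\sqrt K}$.

\section*{Results}

We first specify the network and the learning rules, and state the optimal learning curve after a simple example. We then analyze the untrained network, locate the point at which training starts to influence the walk, and derive the curve. Decisions based on several walks are treated last.

Throughout, $n\ge2$ is fixed, $d=K-1\to\infty$, and logarithms are to base two unless indicated. A quantity is \emph{negligible}, written $\negl$, if it is $d^{-\omega(1)}$ uniformly in the time and the agent. An event has \emph{overwhelming probability} if its complement has negligible probability. We write $\|\cdot\|$ for total variation distance.

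\subsection*{The PS model with wildcard clips}

A percept consists of a color, which never repeats, and a string $s=(s_1,\dots,s_d)\in[n]^d$. The strings $s^1,s^2,\dots$ shown at successive steps are independent and uniform. The first category is the arrow: of the $n$ actions, only $s_1$ is rewarded. Let $\cE_t$ be the probability of a reward at step $t$. The \emph{learning time} for a target $\theta$ is the least $T$ such that $\cE_t\ge\theta$ for all $t\ge T$.

The network is that of Ref.~\cite{MMDB}. A \emph{pattern} $c$ assigns values to a subset of $[d]$, whose cardinality is the \emph{size} $|c|$. The numbers of patterns of size $r$ and of size at most $k$ are
\begin{equation}
N_r=\binom dr n^r,\qquad M_k=\sum_{r\le k}N_r .
\end{equation}
Each new percept receives a clip and is compared with every existing percept clip and wildcard clip. The pattern on which the two agree becomes a wildcard clip, if it is not one already. Every percept clip and wildcard clip has an edge to each action, and to each existing wildcard clip obtained from it by erasing categories. The agent then walks from the new percept clip until it reaches an action. We call a wildcard clip an \emph{arrow clip} if it specifies category~1.

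By induction, the wildcard clips are exactly the common parts of sets of two or more observed percepts. At step $\tau$, let $A_i$ be the set of categories on which $s^i$ and $s^\tau$ agree. The wildcard clips that match the current percept are then the restrictions $s^\tau|_S$ with $S$ in
\begin{equation}
\cF_\tau=\Big\{\bigcap_{i\in Y}A_i:\ \emptyset\ne Y\subseteq[\tau-1]\Big\}.
\end{equation}
The sets $A_i$ are independent, and each contains every category independently with probability $1/n$.

\subsubsection*{Learning rules}

The \emph{history} at step $\tau$ comprises everything that happened before the current percept was shown, including the agent's random choices. The weights of the edges are determined by the history, and each hop depends only on the weights leaving the current clip. Fix a constant $C\ge4$. We consider two classes of agents.

A \emph{local} agent hops uniformly from every clip that it has not \emph{trained}. Between two steps it may train at most $d^C$ further existing clips, and it may reset the outgoing weights of all trained clips in any way. Every update rule in Ref.~\cite{MMDB} is local, with linear or softmax probabilities and with any reward, damping or glow, because an edge that was never traversed keeps its initial weight.

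A \emph{gradual} agent hops with probabilities proportional to weights $h\ge1$. New edges have $h=1$, and after $t$ steps the sum of $h-1$ over all edges is at most $td^C$. This class contains the standard rule of Ref.~\cite{MMDB}, which adds a fixed reward $\lambda$ to each edge of a rewarded walk, with or without damping.

Two particular agents will turn out to be optimal. The \emph{locking agent} is the undamped agent of Ref.~\cite{MMDB} with $\lambda=\infty$. Once a clip has been on a rewarded walk, it always repeats the hop it made in that walk. This agent is local. The \emph{shortcut agent} adds, after each rewarded walk, a fixed $\lambda>0$ to the edge from each clip of the walk to the performed action. This agent is gradual.

\subsection*{The optimal learning curve}

\subsubsection*{A simple example}

We begin with an informal calculation for $n=2$, supposing that all wildcard clips exist. The first hop retains about $d/2$ categories, and so ends in one of about $N_{d/2}\approx2^{3d/2}$ clips. Long before time $2^{3d/2}$ this clip is almost certainly untrained, and the second hop is uniform as well. It ends in one of about $N_{d/4}\approx2^{1.061d}$ clips, and the arrow survives both hops with probability $1/4$. Between these two times we thus expect a success probability of $\frac14+\frac34\cdot\frac12=\frac58$, and afterwards $\frac34$. A gradual agent must in addition outweigh the roughly $2^r$ initial edges that leave a clip of size $r$. This delays the last jump until time $2^{3d/2}2^{d/2}=4^d$.

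At early times the large clips have not yet been created. We will show that the first hop then retains about $\log_nt$ categories.

\subsubsection*{The general case}

Let $H$ be the binary entropy function. For $b\in\{0,1\}$, $\alpha>0$ and $j\ge1$, define
\begin{equation}
\phi_b(x)=H(x)+x\log n+bx,\qquad x_j(\alpha)=2^{1-j}\min\Big\{\frac12,\frac{\alpha}{\log n}\Big\}.
\end{equation}
Since $H(x)/x$ is strictly decreasing and diverges at zero, the ratio $\phi_b(x_j(\alpha))/\alpha$ decreases continuously and strictly from $\infty$ to $0$. Let $\alpha_j$, which depends on $b$, be the point where it equals one. Then $\alpha_1>\alpha_2>\dots\to0$, and
\begin{equation}
\alpha_1=\phi_b(1/2)=1+\tfrac12\log n+\tfrac b2 .
\end{equation}
We also set $\alpha_0=\infty$.

\begin{theorem}\label{th:curve}
In the scenario and network above, with one walk per step, take $b=0$ for local agents and $b=1$ for gradual agents. If $\alpha_j<\alpha<\alpha_{j-1}$ and $t=2^{(\alpha+o(1))K}$, every such agent satisfies
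\begin{equation}\label{eq:curve}
\cE_t\le\frac1n+\Big(1-\frac1n\Big)x_j(\alpha)+o(1).
\end{equation}
Equality holds for the locking agent when $b=0$, and for the shortcut agent when $b=1$.

For a fixed target $\theta$ with $(1+3/n)/4<\theta<(1+1/n)/2$, the shortest learning time is $(4n)^{K/2+o(K)}$ among local agents and $(8n)^{K/2+o(K)}$ among gradual agents. The same two agents attain these times.
\end{theorem}

The advantage over guessing thus doubles at each $\alpha_j$. Between jumps it grows linearly in $\alpha$ while $\alpha<\frac12\log n$, and is constant thereafter. The highest plateau is the value $(1+1/n)/2$ found in Ref.~\cite{MMDB}. Table~\ref{tab} lists the last four jumps for $n=2$. In that case the complete network has $3^d$ wildcard clips, and the two learning times, about $2.83^K$ and $4^K$, lie on either side of this number.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
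$j$ & $\alpha_j$ (local) & $\alpha_j$ (gradual) & optimal $\lim\cE_t$ for $\alpha_j<\alpha<\alpha_{j-1}$\\ \hline
1 & $1.5$ & $2$ & $3/4$\\
2 & $1.061$ & $1.311$ & $5/8$\\
3 & $0.669$ & $0.794$ & $9/16$\\
4 & $0.168$ & $0.333$ & $1/2+\min\{\alpha,1/2\}/16$
\end{tabular}
\caption{The optimal learning curves at time $t=2^{\alpha K}$ for binary categories. Thresholds are rounded.}
\label{tab}
\end{table}

\subsubsection*{Analysis: the untrained network}

The \emph{blank walk} at step $\tau$ is the walk on the existing network with all hops uniform. Let $S_1\supsetneq S_2\supsetneq\cdots$ be the sets of categories specified by its wildcard clips. These sets depend on the current percept through $\cF_\tau$, so the mere existence of a clip could reveal information about the arrow. We show that this dependence disappears after the second hop.

Put $L=\lceil\log d\rceil$. For a time $t$ with $\ell=\log_nt\ge L^6$, define
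\begin{equation}
\sigma=\min\{\ell/d,1/2\},\qquad k_0=\lfloor\ell\rfloor-3L,\qquad k_1=k_0+L^3,\qquad w=\lceil t2^{-L^5}\rceil .
\end{equation}
The \emph{window} consists of the $w$ steps $\tau$ with $t-w<\tau\le t$. Let $G$ be the event that all patterns of size at most $k_0$ are clips by step $\lfloor t/2\rfloor$. A \emph{reference walk} $R_1,R_2,\dots$ starts at a random subset of $[d]$. From each set it hops uniformly to one of the proper subsets or one of the $n$ actions.

\begin{lemma}\label{le:blank}
For every $t$ with $\ell\ge L^6$ there is a permutation-invariant law of $R_1$ with the following property. At each step $\tau$ of the window, the blank walk can be coupled to a reference walk that is independent of the pair consisting of the history and $s^\tau$, so that the following hold with overwhelming probability.
\begin{itemize}
\item[(i)] The event $G$ occurs, and $|S_1|\le k_1$.
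\item[(ii)] For any fixed $j$ and $\varepsilon>0$, both $|S_j|$ and $|R_j|$ are within a factor $1\pm\varepsilon$ of $2^{1-j}\sigma d$.
\item[(iii)] The walks agree from $S_2=R_2$ onward, including the final action. If $\ell\ge d/2+d^{2/3}$, then also $S_1=R_1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $B=\sum_{r\le k_0}\binom dr$. If $\ell\ge d/2$, then $B\ge2^d/3$ for large $d$. In all cases, $\binom d{r+1}\le d\binom dr$ gives
\begin{equation}\label{eq:B}
\binom d{\lceil\ell\rceil}\le2^{O(L^2)}B,\qquad \binom dr\le2^{L^4}B\quad(r\le k_1).
\end{equation}

\emph{All small clips exist.} For a pattern of size at most $k_0+1$, the number of matching percepts among the first $\lfloor t/2\rfloor$ is binomial with mean at least $n^{3L-1}/3\ge d^3/(3n)$. By the Chernoff bound and a union bound over at most $(n+1)^d$ patterns, all these numbers are at least two with overwhelming probability. Each pattern of size at most $k_0$ is then the common part of the percepts that match it, since every unspecified category takes all its values among them. Hence $G$ has overwhelming probability. On $G$ we have $|\cF_\tau|\ge B$.

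\emph{Large clips are rare.} We claim that the expected number of members of $\cF_\tau$ of size above $k_1$ is $\negl\cdot B$. If $\ell\ge d/2$, this follows from $\Pr(S\in\cF_\tau)\le tn^{-|S|}\le n^{3L-L^3}$.

Otherwise $\ell=\sigma d$. Let $m\ge0$ be the largest integer with $n^m\le3/(2\sigma)$. Each member of $\cF_\tau$ is the intersection of the sets $A_i$ that contain it. The members contained in at most $m$ of these sets therefore number at most
\[
t^m\le\Big(\frac3{2\sigma}\Big)^{\ell}\le\Big(\frac34\Big)^{\ell}2^{dH(\sigma)}=\negl\cdot B .
\]
The second inequality uses $-(1-\sigma)\log(1-\sigma)\ge\sigma$ for $\sigma\le1/2$. The last step uses Stirling's formula and Eq.~\eqref{eq:B}. The expected number of $r$-element sets contained in more than $m$ of the $A_i$ is at most $e_r=\binom dr(tn^{-r})^{m+1}$. We have $e_{\lceil\ell\rceil}\le2^{O(L^2)}B$, and for $r\ge\ell$,
\[
e_{r+1}\le\sigma^{-1}n^{-m-1}e_r\le\tfrac23e_r .
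\]
Thus $\sum_{r>k_1}e_r\le2^{O(L^2)-\Omega(L^3)}B$. This proves the claim. The first hop reaches an action with probability at most $n/B$ on $G$, so (i) follows.

\emph{The first hop.} For $|S|=r$ write $\pi_r(\tau)=\Pr(S\in\cF_\tau)$. Let $\mu$ be the indicator of the members of $\cF_\tau$ of size at most $k_1$. Define $\bar\mu(S)$ to be $1$ if $|S|\le k_0$, to be $\pi_{|S|}(t)$ if $k_0<|S|\le k_1$, and to be $0$ otherwise. We take the law of $R_1$ proportional to $\bar\mu$. Given the percepts, the law of $S_1$ is proportional to $\mu$, up to negligible expected total variation error.

On $G$, both measures lie between the indicators of $|S|\le k_0$ and $|S|\le k_1$. For $r\le(1-\varepsilon/2)\sigma d$ we have $\binom d{r-1}\le(1-\varepsilon/2)\binom dr$, so the sets of size below $(1-\varepsilon)\sigma d$ number $\negl\cdot B$. Sets with $(1+\varepsilon)\sigma d<|S|\le k_1$ exist only if $\sigma=1/2$, and then they form a negligible fraction of $2^d\le3B$. This proves (ii) for $j=1$. If $\ell\ge d/2+d^{2/3}$, then $B=(1-\negl)2^d$. In that case both first hops are negligibly far from the uniform law on sets of size at most $k_0$. On $G$ the two walks have identical transitions from such sets, so we can couple them from the first hop on.

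\emph{The second hop.} Let $\mathsf D$ be the Markov operator that replaces a set by a uniformly random subset. Since $k_0\ge2k_1/3$, on $G$ the hop of either walk from a set of size between $\sigma d/2$ and $k_1$ is negligibly far from $\mathsf D$. It ends at size at most $k_0$ with overwhelming probability. Both $\mu$ and $\bar\mu$ have mass at least $B$ on $G$. It therefore suffices to prove
\begin{equation}\label{eq:smooth}
\E\Big[\mathbf 1_G\sum_U\big|(\mathsf D\mu)(U)-(\mathsf D\bar\mu)(U)\big|\Big]=\negl\cdot B .
\end{equation}

Only sets of size $k_0<r\le k_1$ contribute to $\mu-\bar\mu$ on $G$. Those with $r>0.6d$ occur only if $\ell\ge d/2$, and number $\negl\cdot B$. Fix one of the remaining sizes $r$, and let $f(U)$ be the fraction of $r$-element supersets of $U$ that belong to $\cF_\tau$. This size contributes at most
\begin{equation}\label{eq:contr}
\binom dr\,\E\,|f(U)-\pi_r(t)|
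\end{equation}
to Eq.~\eqref{eq:smooth}, where $U$ is now a uniform subset of an independent uniform $r$-element set. Except with probability $2^{-\Omega(r)}$, we have $|U|\le2r/3$. Fix such a set $U$.

Let $f_i$ be the value of $f(U)$ when $A_i$ is omitted. Omitting $A_i$ can affect only those sets that are contained in $A_i$. Hence $|f(U)-f_i|$ is at most the fraction of $r$-element supersets of $U$ contained in $A_i$. The Efron--Stein inequality~\cite{BLM} states that the variance of a function $f$ of independent variables is at most $\sum_i\E(f-f_i)^2$, whenever $f_i$ does not depend on the $i$th variable. It yields
\[
\operatorname{Var}f(U)\le t\,\E\,n^{-|S\cup S'|}\le n^{3L}\,\E\,n^{-|S'\setminus S|},
\]
where $S,S'$ are independent uniform $r$-element supersets of $U$. The set $S'\setminus U$ is a sample of at least $r/3$ elements from $[d]\setminus U$, and a fraction at least $0.4$ of this population lies outside $S$. By Hoeffding's bound for sampling without replacement~\cite{Hoe}, $|S'\setminus S|\ge r/10$ except with probability $2^{-\Omega(r)}$. Thus $\operatorname{Var}f(U)\le2^{-\Omega(L^6)}$. Moreover $\E f(U)=\pi_r(\tau)$, and
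\[
|\pi_r(\tau)-\pi_r(t)|\le(t-\tau)n^{-r}\le2^{-L^5}n^{3L}.
\]
By Eq.~\eqref{eq:B}, the expression~\eqref{eq:contr} is $\negl\cdot B$. Summing over $r$ proves Eq.~\eqref{eq:smooth}.

Conditionally on the history and $s^\tau$, we couple $S_2$ and $R_2$ maximally and let the walks move together afterwards. The conditional law of the reference walk is always the same, which gives the required independence. This proves (iii). Hoeffding's inequality, applied to each halving of the reference walk, gives (ii) for $j\ge2$.
\end{proof}

\subsubsection*{Analysis: where training takes effect}

Fix an integer $k$ with $L^6\le k\le k_0$. The \emph{entry} of a walk is its first wildcard clip of size at most $k$, and its larger wildcard clips are called \emph{early}. Let $R$ be the first set of size at most $k$ in the reference walk. With negligible probability there is none, and we then put $R=\emptyset$. By symmetry, the arrow survives until the entry with probability
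\begin{equation}\label{eq:q}
q=\Pr(1\in R)=\E|R|/d\le k/d .
\end{equation}

\begin{lemma}\label{le:entry}
Let $\tau$ be in the window, and assume that $k\le0.9\sigma d$ or $\ell\ge d/2+d^{2/3}$. Suppose that, with overwhelming probability, the sizes of all early clips of the blank walk lie in a deterministic set $I$, and that
\begin{equation}\label{eq:few}
N_r2^{br}\ge t\,2^{2L^4}\qquad\text{for all }r\in I,
\end{equation}
where $b=0$ for a local agent and $b=1$ for a gradual agent. Then the agent's walk can be coupled to the reference walk so that its entry is $s^\tau|_R$ with overwhelming probability. For a local agent, with overwhelming probability no early clip is trained.
\end{lemma}

\begin{proof}
Condition on a history in $G$, and fix a pattern $c$ of size $r\le k_1$. It matches the new percept with probability $n^{-r}$. It is therefore the first wildcard clip of the blank walk with probability at most $n^{-r}/B\le2^{L^4}/N_r$. The reference walk is symmetric and visits each size at most once. When its sets are applied to $s^\tau$, it thus visits $c$ with probability at most $1/N_r$. Altogether, the probability that the blank walk visits $c$ while (i) and (iii) hold is at most $2^{L^4+1}/N_r$.

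For a local agent, let $X(c)$ be the indicator that $c$ is trained. For a gradual agent, let $X(c)$ be the sum of $h-1$ over the edges leaving $c$. In both cases $X$ is determined by the history, and $\sum_cX(c)\le td^C$. The clip $c$ has at least $2^{r-1}$ outgoing edges. The agent's hop from $c$ is therefore within total variation distance $2X(c)2^{-br}$ of the uniform hop.

Couple the agent's walk and the blank walk hop by hop. Their first hops agree, because the percept clip is new. The probability that they separate before the entry is at most the expected sum of the distances between the two hopping laws, taken over the early clips of the blank walk. This sum is at most $d$, so events of negligible probability can be discarded. What remains is at most
\[
2^{L^4+2}\,\E\sum_{c:\,|c|\in I}\frac{X(c)}{N_{|c|}2^{b|c|}}\le4d^C2^{-L^4}=\negl .
\]
For a local agent, the same expression bounds the expected number of trained early clips outside the discarded events.
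\end{proof}

On $G$, all edges leaving clips of size at most $k$ were present before the window. The law of the walk after its entry therefore depends only on the entry and the history. If $1\notin R$, a walk started at $s^\tau|_R$ is independent of the arrow and succeeds with probability exactly $1/n$. Under the assumptions of Lemma~\ref{le:entry} we obtain
\begin{equation}\label{eq:split}
\cE_\tau=\frac{1-q}{n}+\Pr\big(G,\ 1\in R,\text{ and the agent's walk started at }s^\tau|_R\text{ succeeds}\big)\pm\negl .
\end{equation}

\subsubsection*{Analysis: learning curve and learning time}

\begin{proof}[Proof of Theorem~\ref{th:curve}]
Write $x_i=x_i(\alpha)$. We have $\phi_b(x_j)<\alpha<\phi_b(x_i)$ for $i<j$, and $\sigma\to x_1$. Stirling's formula gives
\begin{equation}\label{eq:stirling}
\log(N_r2^{br})=d\,\phi_b(r/d)+O(\log d).
\end{equation}
Let $k=\lfloor(x_j+\varepsilon)d\rfloor$ for a small fixed $\varepsilon>0$. If $j\ge2$, then $k\le0.9\sigma d$. If $j=1$, then $\ell/d$ tends to a limit above $1/2+1/\log n$. In both cases $k\le k_0$.

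By Lemma~\ref{le:blank}, the entry is the $j$th wildcard clip with overwhelming probability, and $q\to x_j$. The early clips have sizes within an arbitrarily small multiple of $d$ of $x_1d,\dots,x_{j-1}d$. These sizes satisfy Eq.~\eqref{eq:few}, by Eq.~\eqref{eq:stirling}. Hence Eq.~\eqref{eq:split} holds throughout the window. Its second term is at most $q$, which proves Eq.~\eqref{eq:curve}.

We turn to equality. Put $J=1$ for the locking agent and $J=d2^k$ for the shortcut agent. Call an arrow clip of size at most $k$ \emph{settled} once it has been on $J$ rewarded walks.

A walk started at a settled clip succeeds with probability $1-O(1/d)$. For the locking agent it even succeeds with certainty: the first rewarded walk through the clip fixed every later hop of that walk, and it ended in the action named by the clip's arrow. For the shortcut agent, the edge to the correct action has weight at least $\lambda d2^k$, while the other edges have total weight at most $2^k+n$.

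On $G$, a walk started at any arrow clip of size $r\le k$ succeeds with probability at least $y_r=1/((n+1)r)$. We prove this by induction on $r$. If the clip hops uniformly, counting only the correct action and the smaller arrow clips gives a success probability of at least
\[
\frac{1+\sum_{i=1}^{r-1}\binom{r-1}{i-1}y_i}{2^r-1+n}
=y_r\,\frac{(n+1)r+2^r-2}{2^r-1+n}\ge y_r .
\]
Otherwise the clip is locked, or differs from the uniform case only by extra weight on the correct action. The bound holds in these cases too.

Let $z_\tau$ be the probability that $s^\tau|_R$ specifies the arrow and is not settled at the start of step $\tau$. This pattern is independent of the history, and has the same law throughout the window. Since settled clips stay settled, $z_\tau\ge z_t$. By Lemma~\ref{le:entry}, each step of the window therefore produces a rewarded visit to an unsettled arrow clip of size at most $k$ with probability at least $(z_t-\negl)/((n+1)d)$. There can be at most $JM_k$ such visits in total. Consequently
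\[
z_t\le\frac{(n+1)\,d\,JM_k}{w}+\negl .
\]
Here $w=2^{(\alpha+o(1))d}$ and $\phi_b(x_j)<\alpha$. By Eq.~\eqref{eq:stirling}, $z_t\to0$ if $\varepsilon$ is small enough. The second term of Eq.~\eqref{eq:split} at step $t$ is thus $q-o(1)$, as required.

For $j=1$ this argument uses only a lower bound on $t$. It holds uniformly for all $t\ge2^{\alpha K}$ with a fixed $\alpha>\alpha_1$. For $\alpha_2<\alpha<\alpha_1$, Eq.~\eqref{eq:curve} gives $\cE_t\le(1+3/n)/4+o(1)$. The optimal learning time is therefore $2^{(\alpha_1+o(1))K}$.
\end{proof}

\subsection*{More than one walk}

Majority voting can amplify a small advantage over guessing~\cite{MMDB}, so an agent need not wait for the last jump. Another device of PS is reflection, in which the walk is repeated until it yields a flagged result~\cite{BC}. Reflection is also the procedure that quantum PS agents accelerate~\cite{Pap,DFB}.

To treat these devices together, we let a local agent place flags on trained clips, according to its history. The \emph{outcome} of a walk is its action, together with one bit that records whether it met a flag. We consider three kinds of deliberation with budget $V$, labelled by an exponent $\kappa$.
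\begin{itemize}
\item \emph{Voting} ($\kappa=1/2$). The agent runs a number of independent walks, at most $V$ and chosen before it sees the percept. It performs the most frequent action, breaking ties uniformly.
\item \emph{Classical reflection} ($\kappa=1$). The action is any randomized function of the history and the outcomes of $V$ independent walks.
\item \emph{Quantum reflection} ($\kappa=2$). Let $|\psi\rangle=\sum_\omega\sqrt{\Pr(\omega)}\,|\omega\rangle$, summed over the paths $\omega$ of the walk. The agent runs a circuit, chosen from its history, with at most $V$ operations that involve $|\psi\rangle$. Each one prepares a new register in the state $|\psi\rangle$, or applies $2|\psi\rangle\langle\psi|-\mathbb I$ to such a register, possibly controlled by auxiliary qubits. All other gates act on the auxiliary qubits, and may be controlled by the outcome of the path in a register. The action is read from the auxiliary qubits.
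\end{itemize}
In all three cases the agent may inspect the percept and the paths after acting, in order to learn.

\begin{theorem}\label{th:tradeoff}
In the scenario and network above, fix a target $\theta\in(1/n,1)$ and one of the three kinds of deliberation. There are positive constants $V_0,c_1,c_2$ such that, for all large $K$ and all $V\ge V_0$ with $V^\kappa\le K/\log^7K$, the shortest learning time $T$ of a local agent with budget $V$ satisfies
\begin{equation}
c_1\frac{K\log V}{V^\kappa}\le\log T\le c_2\frac{K\log V}{V^\kappa}.
\end{equation}
\end{theorem}

A constant budget thus leaves the learning time exponential, even for quantum agents. At $V=\lfloor(K/\log^7K)^{1/2}\rfloor$, voting needs at least $2^{K^{3/4}}$ steps and classical reflection at least $2^{\sqrt K}$, whereas $2^{O(\log^8K)}$ steps suffice for quantum reflection.

\begin{proof}
\emph{Stability of the decision.} Let $P$ be the law of the outcome of one walk, given the history and the percept. We claim that, for a given history, the law of the action depends only on $P$, and that replacing $P$ by $P'$ changes it by at most
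\begin{equation}\label{eq:stable}
O\big(\sqrt{V^\kappa\delta}\,\big),\qquad\delta=\|P-P'\| .
\end{equation}
For the two classical kinds it suffices to prove the bound $O(V^\kappa\delta)$, since the change is at most one. For classical reflection, coupling the $V$ outcomes gives $V\delta$.

For voting with $v\le V$ walks, interpolate linearly between $P$ and $P'$. The derivative of the probability that a given action wins is at most $v\delta$ times the probability that one given vote can affect the result. For that to happen, the two largest counts among the other votes must differ by at most one, and their sum $u$ is at least $(v-1)/n$. Fix a pair of actions and condition on their sum $u$. Whatever their probabilities, their counts differ by at most one with probability at most $2\binom u{\lfloor u/2\rfloor}4^{-\lfloor u/2\rfloor}=O((u+1)^{-1/2})$. A union bound over pairs shows that the derivative is $O(\sqrt V\delta)$.

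In the quantum case, each register stays in the span of the projections of $|\psi\rangle$ onto the different outcomes $o$. We may therefore replace $|\psi\rangle$ by $\sum_o\sqrt{P(o)}\,|o\rangle$. The vectors for $P$ and $P'$ are at distance at most $\sqrt{2\delta}$, and their reflections differ by at most $4\sqrt{2\delta}$ in operator norm. Replacing the $V$ operations one at a time, as in the hybrid argument of Ref.~\cite{BBBV}, changes the final state by at most $4V\sqrt{2\delta}$. This proves the claim.

\emph{Lower bound.} For a small constant $a>0$, put
\[
k=\lceil ad/V^\kappa\rceil,\qquad t=\lceil(d/k)^{k/2}\rceil .
\]
For large $d$ we have $k\ge L^6$ and $d/k\ge V^\kappa/(2a)\ge n^4$. It follows that $\sigma d\ge2k$ and $k\le k_0$. By Lemma~\ref{le:blank}, the early clips have sizes $k<r\le0.6d$ with overwhelming probability. For these sizes,
\[
N_r\ge\binom dk\ge(d/k)^k\ge t\,2^{2L^4}.
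\]
Thus Lemma~\ref{le:entry} applies at step $t$. In particular, with overwhelming probability no flag is met before the entry.

On $G$, let $P_0$ be the outcome law of a walk started at $s^t|_R$, where $R$ is conditioned not to contain category~1. Outside $G$, let $P_0$ be any fixed law. By Lemma~\ref{le:entry} and Eq.~\eqref{eq:q},
\[
\E\|P-P_0\|\le q+\negl\le3a/V^\kappa .
\]
The law $P_0$ is determined by the history and $s^t_2,\dots,s^t_d$. A decision based on it is independent of the arrow and succeeds with probability $1/n$. By Eq.~\eqref{eq:stable} and Jensen's inequality, $\cE_t\le1/n+O(\sqrt a)$, which is below $\theta$ for small $a$. Hence $\log T\ge\log t=\Omega(d\log V/V^\kappa)$.

\emph{Construction.} Now let $a$ be a large constant, again with $k=\lceil ad/V^\kappa\rceil$, and choose $V_0$ so that $k\le d/4$. Each wildcard clip of size at most $k$ keeps a \emph{record}, which is an initially empty set of actions. Each step is, independently with probability $1/d$, a practice step. In a practice step the agent runs one blank walk and performs its action. If the action is rewarded, it is added to the records of the clips on that walk. In all other steps the records do not change. A clip whose record contains exactly one action is then flagged and hops to that action, and every other clip hops uniformly. This agent is local.

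Let $t\ge M_k^2$. Since $M_k\ge n^k$, we have $\sigma d\ge2k$ and $M_k/w\le2^{L^5}/M_k=\negl$. By Lemma~\ref{le:blank}, with overwhelming probability the blank and reference walks visit the same sets of size at most $k$ and end in the same action.

Call an arrow clip settled if its record is nonempty, in which case the record consists of its arrow. Call any other wildcard clip settled if its record contains at least two actions. Let $z_\tau$ be the probability that the reference walk, applied to $s^\tau$, meets a pattern of size at most $k$ that is not settled. As before, $z_\tau\ge z_t$ throughout the window.

The final action of the reference walk is uniform and independent of its sets. If the walk meets an unsettled arrow clip in a practice step, that clip's record therefore grows with probability $1/n$. The event that it meets an unsettled clip without the arrow, and the record of the first such clip, are independent of the arrow. That record grows with probability at least $1/(2n)$. Taking the larger of these two contributions, each step of the window enlarges the record of an unsettled clip with probability at least $z_t/(3nd)-\negl$. This can happen at most $2M_k$ times. Hence $z_t\le6ndM_k/w+\negl=\negl$.

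Suppose that step $t$ is not a practice step. The agent's walk follows the blank walk until it meets a flag. If all the small clips on the blank walk are settled, there are two cases. If $1\in R$, the entry is flagged and leads to the correct action. If $1\notin R$, no flag is met and the action is that of the reference walk. Thus $P$ is at negligible expected distance from the law $P^\circ$ that gives the flagged correct action with probability $q$, and an unflagged uniform action otherwise. By Eq.~\eqref{eq:stable}, we may replace $P$ by $P^\circ$.

A hop of the reference walk from size above $k$ ends at size at least $k/3$, except with probability $2^{-\Omega(k)}$. Therefore $q\ge k/(4d)\ge a/(4V^\kappa)$. Under $P^\circ$, voting with $V$ walks fails with probability at most $ne^{-Vq^2/2}\le ne^{-a^2/32}$, by Hoeffding's inequality. Classical reflection, which performs a flagged action if it finds one, fails with probability at most $(1-q)^V\le e^{-a/4}$. For the quantum agent we use amplitude amplification~\cite[Theorem~3]{BHMT}. It finds a marked outcome of unknown probability $q>0$ with an expected number $O(q^{-1/2})$ of preparations and reflections. When cut off at $V$ operations, it fails with probability $O(a^{-1/2})$, by Markov's inequality.

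Practice steps lower the success probability by at most $1/d$. For large $a$ we therefore have $\cE_t\ge\theta$ for all $t\ge M_k^2$. Finally, $\log M_k\le k\log(end/k)=O(d\log V/V^\kappa)$.
\end{proof}

\section*{Discussion}

Irrelevant categories raise the long-run reward of the wildcard network, but for uniform categories this gain takes exponentially long to collect. With one walk per step, no local rule improves on the limiting curve of the original agent with infinite reward. Tuning the reward, the damping, the glow or the softmax temperature cannot remove the delay. Longer deliberation does shorten it, and Theorem~\ref{th:tradeoff} gives the rate of exchange. The two lemmas do not use the reward function. For any task with the same percept distribution, they show that a single walk effectively sees only a random subset of the categories.

Our bounds concern the network of Ref.~\cite{MMDB}, in which untrained clips hop uniformly. The task itself is easy: a learner that acts at random and discards every category that disagrees with a rewarded action finds the arrow in $O(\log K)$ steps with high probability. Clip deletion, non-uniform initial weights and other architectures~\cite{Ried,LKB} lie outside our analysis. Likewise, the quantum advantage compares agents that use this network with the same budget per decision. It shows that a quadratic gain in deliberation can produce a superpolynomial gain in learning time within PS, and it is not an advantage over all classical learners.

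Two questions remain open. We have not determined the success probability at the thresholds $\alpha_j$ themselves. For the standard rule with a fixed finite reward, we have proved only the inequality in Theorem~\ref{th:curve}. Proving equality would require control of the feedback by which arrow clips bias the clips without an arrow. For the locking and shortcut agents this feedback cannot spoil a settled clip, which is what made their exact analysis possible.

\end{document}
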